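# A One-Induction Proof of the Blinkered Sensing Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent must choose one of $n$ items of uncertain utility, and may first make a limited number of noisy measurements. The blinkered scheme decides what to measure by looking ahead along one item at a time. Tolpin and Shimony showed that, for free and mutually submodular measurements, it collects at least $1/n$ of the optimal value of information. We prove this theorem by a single induction on the remaining budget. The proof needs neither the exhaustive plan of the original argument nor its passage from pairs of items to all $n$ items. The same induction yields their termination bound.

## 1 INTRODUCTION

Choosing among uncertain alternatives often begins with deciding which of them to examine. In the selection problem, measurements are made one at a time under a budget, and a single item is then chosen. Optimal plans are hard to compute, so measurements are commonly ranked by estimates of their value of information (VOI).

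The blinkered scheme of Tolpin and Shimony [8] estimates the VOI of repeatedly measuring one item. Its main guarantee [8, Theorem 2] is $V_o\le nV_b$, where $V_o$ and $V_b$ are the values collected by an optimal plan and by the scheme. The proof in [8] passes through an exhaustive plan, which spends the entire budget on each of the $n$ items. Written out in full, it consists of three separate arguments:

1. a coupling, showing that the exhaustive plan dominates every adaptive plan;
2. an induction over the items, extending a hypothesis about pairs to a bound on the exhaustive plan;
3. an induction over the budget, showing that the scheme loses nothing by replanning.

The second step is asserted in [8] without proof. It is not automatic, and it fails if the hypothesis is imposed only on the initial belief.

We remove the first two steps. The induction of the third step tracks, for each item, the value of spending the rest of the budget on that item. We observe that it also bounds every competing plan: the blinkered scheme collects at least the *largest* of these $n$ numbers, and no plan collects more than their *sum*. A single step of a plan measures one item, so only pairs of items ever have to be compared.

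Section 2 fixes the model. Section 3 gives the proof, the termination bound, and an example concerning the hypothesis. Sections 4 and 5 discuss earlier work and conclude.

## 2 BACKGROUND

### 2.1 The Selection Problem

An instance consists of:

- items $s_1,\dots,s_n$, whose values $x_1,\dots,x_n$ have a known joint prior, with arbitrary dependencies;
- a utility function $u$, with $E|u(x_i)|<\infty$;
- a measurement model: given the values, outcomes are independent, and a measurement of $s_i$ has distribution $p_o(\cdot\mid x_i)$;
- a budget of $m$ measurements, each of cost $C\ge0$.

A *history* $h$ lists the measurements made so far and their outcomes. For continuous outcomes, statements about histories are meant almost surely. Selecting the best item at $h$ gives expected utility

$$U(h)=\max_i E[u(x_i)\mid h].$$

### 2.2 Value of Information

A *batch* is a multiset of measurements. We write $i^l$ for $l$ measurements of $s_i$, abbreviate $i^1$ to $i$, and write $M+N$ for two batches taken together. Let $h_M$ be $h$ extended by the random outcomes of $M$. With expectations conditional on $h$, the intrinsic VOI of $M$ is

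$$V_h(M)=E\,U(h_M)-U(h).$$

Adding and subtracting $E\,U(h_M)$ gives

$$V_h(M+N)=V_h(M)+E\,V_{h_M}(N).\tag{1}$$

We have $V_h(M)\ge0$, because the item that is best at $h$ can still be selected after $M$. By (1), therefore, enlarging a batch never lowers its value.

A *plan* $\pi$ specifies at each history whether to stop or which item to measure, and must stop when the budget runs out. Randomized plans are mixtures of such plans and need no separate treatment. The intrinsic value $W_\pi(h)$ is the expected increase of $U$ from $h$ until $\pi$ stops. It is $0$ if $\pi$ stops at $h$, and if $\pi$ measures $s_j$ then

$$W_\pi(h)=V_h(j)+E\,W_\pi(h_j).\tag{2}$$

Net value is intrinsic value minus expected cost, so the two coincide when $C=0$. At the empty history we drop $h$ from the notation, and we put $V_o=\sup_\pi W_\pi$.

### 2.3 The Blinkered Scheme

At a history $h$ with $k\ge1$ measurements left, the blinkered scheme $b$ maximizes $V_h(i^l)-lC$ over all items $s_i$ and all $1\le l\le k$. If the maximum is not positive, it stops. Otherwise it measures a maximizing item once and replans. Ties are broken arbitrarily. We put $V_b=W_b$.

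When $C=0$, the length $l=k$ is always a best one. The scheme then measures an item with the greatest $V_h(i^k)$, and stops early only if all these values are zero.

## 3 THEORETICAL BOUNDS

### 3.1 Approximation and Termination

The hypothesis says that two items are never worth more together than separately.

**Definition.** Measurements of distinct items $s_i,s_j$ are *mutually submodular* if, at every history $h$, all batches $M_i$ of $s_i$ and $M_j$ of $s_j$ satisfy

$$V_h(M_i+M_j)\le V_h(M_i)+V_h(M_j).$$

The definition in [8] does not name the belief at which values are computed. We apply it to each belief the agent may hold; Section 3.2 shows that the theorem is false if it applies only to the prior.

**Theorem 1.** *Let $C=0$, and let measurements of every two of the $n$ items be mutually submodular. Then, for every budget $m$,*

$$V_o\;\le\;\sum_{i=1}^n V(i^m)\;\le\;n\max_i V(i^m)\;\le\;nV_b .$$

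*Proof.* For a history $h$ with $k$ measurements left, put $a_i(h)=V_h(i^k)\ge0$. We show by induction on $k$ that, for every plan $\pi$,

$$W_\pi(h)\le\sum_i a_i(h)\qquad\text{and}\qquad W_b(h)\ge\max_i a_i(h).\tag{3}$$

The theorem is the case $k=m$. For $k=0$ all terms vanish.

Let $k\ge1$, and consider one measurement of any item $s_j$. By (1), $E\,a_i(h_j)=V_h(j+i^{k-1})-V_h(j)$. Taking $i=j$, and using mutual submodularity for $i\ne j$, we get

$$E\,a_j(h_j)=a_j(h)-V_h(j),\qquad E\,a_i(h_j)\le V_h(i^{k-1})\le a_i(h)\quad(i\ne j).\tag{4}$$

If $\pi$ stops at $h$, its bound is trivial. If it measures $s_j$, then (2), the induction hypothesis and (4) give

$$W_\pi(h)\le V_h(j)+\sum_i E\,a_i(h_j)\le\sum_i a_i(h).$$

If $b$ stops at $h$, every $a_i(h)$ is zero. Otherwise it measures an item $s_j$ with the greatest $a_j(h)$, and in the same way

$$W_b(h)\ge V_h(j)+E\,a_j(h_j)=a_j(h)=\max_i a_i(h).\qquad\blacksquare$$

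The first inequality in (3) concerns intrinsic values of arbitrary plans, so it holds whatever the cost. It therefore also limits what is lost by stopping early.

**Theorem 2.** *Let $C>0$. Suppose that all but $r$ of the item values are known exactly, and that measurements of every two of the $r$ uncertain items are mutually submodular. If the blinkered scheme stops with $m_b$ measurements left, no plan can obtain net value greater than $r\,m_bC$ from that point.*

*Proof.* Measuring a known item gives an outcome independent of everything else, and so adds nothing to any batch. Hence such an item has $a_i=0$, and every pair containing it is mutually submodular. At the stopping history $h$, each other item has $a_i(h)\le m_bC$ by the stopping rule. By (3), every plan has intrinsic value, and thus net value, at most $r\,m_bC$. $\blacksquare$

For $r=1$ the submodularity assumption is vacuous. The case $n=2$, $r=1$ is Theorem 1 of [8].

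### 3.2 Example: The Role of the Hypothesis

This subsection is not needed for the proofs above. Let $\varepsilon_1,\varepsilon_2,\varepsilon_3$ be independent uniform signs, and let $\sigma=\varepsilon_1\varepsilon_2\varepsilon_3$. Consider the following instance:

- the values are $x_1=2\varepsilon_1$, $x_2=2\varepsilon_2$ and $x_3=(2+\sigma)\varepsilon_3$;
- the utility is $u(x)=|x|$, so the items have utilities $2$, $2$ and $2+\sigma$;
- a measurement of $s_i$ is free and returns the sign of $x_i$, which is $\varepsilon_i$.

Any two of the signs are independent of $\sigma$. At the prior, therefore, every batch involving at most two items has value $0$. Measuring all three items reveals $\sigma$ and has value $1/2$.

*Pairwise submodularity at the prior is not enough.* Take $m=3$. The pairwise inequality holds at the prior, where it reads $0\le0+0$. Yet the blinkered scheme stops at once, so $V_b=0$ while $V_o=1/2$. No finite approximation factor follows from this reading of the hypothesis.

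*The induction needs less than the exhaustive plan does.* The proof of Theorem 1 uses only the inequalities

$$V_h(j+i^{k-1})\le V_h(j)+V_h(i^{k-1})\qquad(i\ne j),\tag{5}$$

where $k$ is the budget left at $h$. These never involve more than $m$ measurements in all. For $m=2$ the example satisfies (5), since all its terms vanish, and our proof applies. The exhaustive plan, however, has value $1/2>n\max_iV(i^m)=0$, so the second step of the original argument is false there.

Finally, one could strengthen the hypothesis at the prior by postulating subadditivity over all $n$ items at once. The conclusion holds under that reading too. Draw $m$ outcomes for each item in advance. Any plan's selection is a function of these outcomes, so, as in [8], $V_o\le V(1^m+\dots+n^m)$. This is at most $\sum_iV(i^m)$ by assumption, and our proof that $V_b\ge\max_iV(i^m)$ used no submodularity.

## 4 RELATED WORK

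The blinkered scheme, mutual submodularity and the factor $n$ are due to Tolpin and Shimony [8]. A journal version appeared as [9]; our comparisons refer to the text of [8], which contains the only earlier proof we have seen. The inequality $V_b\ge\max_iV(i^m)$ is theirs. Its inductive proof is the usual improvement argument for rollout algorithms, as in Bertsekas, Tsitsiklis and Wu [1]. Bounding all plans by a function that satisfies a one-step inequality is likewise standard in dynamic programming. Our contribution is the observation that $\sum_i a_i$ is such a function, by the same computation (4) that controls the blinkered scheme.

Golovin and Krause [4] bound adaptive plans by sums of marginal values under adaptive submodularity, and theirs is the closest analogue of our upper bound. Their condition forbids the value of a measurement to rise after any outcome. Ours constrains only averages over outcomes, and allows increasing returns within an item. Wang and Powell [10] carry their approach over to the myopic knowledge-gradient policy. Shperberg and Shimony [7] identify cases in which batch VOI in the selection problem is submodular.

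Frazier and Powell [3] also study the non-concavity of VOI and propose a sequential policy that addresses it. Hay, Russell, Tolpin and Shimony [5] define a blinkered policy whose single-item lookahead is itself adaptive. The example in Section 3.2 adapts the familiar parity example of complementary signals; see Chen and Waggoner [2] and Neyman and Roughgarden [6].

## 5 CONCLUSION

The factor-$n$ guarantee for the blinkered scheme follows from one identity for the value of a batch and one induction on the budget. The argument allows dependent items and arbitrary measurement noise, and it also gives the termination bound.

It uses mutual submodularity only in the form (5), for one measurement against one single-item batch, within the budget. It would be useful to know which common belief models satisfy this weaker condition.
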